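\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[scale=0.76]{geometry}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{coro}{Corollary}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}

\begin{document}

\title{Monotone Equilibrium and Admissibility in Standard Auctions: A Converse to Reny and Zamir}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{RZ2004} prove that the first-price auction has a monotone equilibrium with asymmetric bidders, interdependent values and affiliated one-dimensional signals. This paper proves a converse. We consider sealed-bid auctions of $m$ identical units to $n\ge m+2$ risk-neutral bidders with unit demand, whose values may lie below the reserve price. The highest bids win, winners pay a price, and each participant may pay a fee that depends on her own bid. Payments are nonnegative, anonymous, continuous and monotone, and meet mild regularity conditions. In this class, the single-unit first-price auction is the only format with a limit admissible monotone equilibrium in every affiliated environment. For every other format, some environment has no monotone equilibrium that is limit admissible or perfect, and no monotone equilibrium at all if the payment of an unopposed bidder is unbounded. We also give a second-price auction with four bidders, independent uniform signals, affine values and uniform tie-breaking that has no equilibrium in undominated strategies, even among mixed and non-monotone ones.
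\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Monotone equilibrium is the working solution concept of auction theory. Revenue rankings, comparative statics and structural estimates usually start from the premise that a bidder with a higher signal bids more. \citet{MW1982} justified this premise for first- and second-price auctions with symmetric bidders and affiliated signals. \citet{A2001}, \citet{M2003} and \citet{R2011} developed general existence theorems, and \citet{RZ2004} removed symmetry altogether from the first-price auction. We know of no comparable theorem for another sealed-bid format. This paper shows that, within a broad class of formats, there can be none.

The question has to be posed with care. When values are nonnegative, the second-price auction always has a monotone equilibrium: one bidder bids above every possible value and the others stay out. \citet{HSX2025} argue that monotone equilibria resting on weakly dominated actions should be discarded, and they ask which conditions guarantee an admissible one. We take up their question for auction formats. A simple example shows what is at stake.

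Consider a second-price auction with three bidders. Bidders 2 and 3 have private values, so admissibility makes them bid truthfully. Bidder 2 is an expert whose value is $0$ or $10$ with equal probability. Bidder 3's value is $0$ or $8$. The object is worth $12$ to bidder 1 if the expert's value is $10$, and nothing otherwise. A low signal tells bidder 1 that bidder 3's value is very likely $0$, and a high signal that it is very likely $8$. With the low signal she outbids the expert and earns about $1$. With the high signal the same bid earns about $\frac12(12-10)+\frac12(0-8)=-3$. Her bid therefore falls with her signal.

This example is easy because two bidders have dominant strategies. Most formats offer no dominant strategies, and their equilibria are not known explicitly. It is not clear in advance, for instance, whether a first-price auction that puts a very small weight on the second-highest bid inherits the theorem of Reny and Zamir.

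Theorem~\ref{thm-main} settles the matter for what we call standard auctions. There are $m$ identical units and $n\ge m+2$ risk-neutral bidders with unit demand, whose values may be below the reserve price. The highest bids win. Each winner pays a price that may depend on the bids of her rivals, and each participant pays a fee that may depend on her own bid. Payments are nonnegative, anonymous, continuous and monotone, and they meet the regularity conditions of Definition~\ref{def-standard}. The class contains the $k$th-price auctions and their convex combinations, all-pay auctions, auctions with entry fees, and pay-as-bid and uniform-price auctions. We prove that \emph{a standard auction has a limit admissible monotone equilibrium in every affiliated environment if and only if it is the single-unit first-price auction.} Limit admissibility is the version of admissibility suited to a continuum of actions. Our counterexamples also rule out perfect monotone equilibria. When the payment of an unopposed bidder is unbounded in her bid, they rule out all monotone equilibria.

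For the second-price auction, giving up monotonicity does not restore existence. Theorem~\ref{thm-vickrey} presents four bidders with independent uniform signals and affine values for whom the auction, with uniform tie-breaking, has no limit admissible equilibrium, pure or mixed. Increasing differences holds in this example, so on every finite grid of bids a perfect monotone equilibrium exists by \citet[Theorem~1]{HSX2025}.

The closest work is \citet{RZ2004}. The sufficiency half of Theorem~\ref{thm-main} is their theorem, supplemented by a perturbation that yields limit admissibility and that reuses their argument against ties. They also give an example suggesting that their result does not extend to second-price auctions. Our contribution is the necessity half, which covers all other standard auctions.

Failures of monotonicity are known for several particular formats. \citet{LT2000} study entry fees. For all-pay auctions, \citet{KM1997} obtain monotone equilibria under a restriction on the strength of affiliation, and \citet{LP2017} and \citet{CMV2019} study what happens without it. \citet{M2007} gives uniform-price examples with multi-unit demand. Our treatment of formats in which losers pay uses the idea behind the entry-fee and all-pay examples, namely that a high signal warns of a strong opponent. It also shows that the existence theorem for generalized auctions in \citet[Theorem~3]{HSX2025} needs an additional hypothesis; see Section~\ref{sec-app}. We do not rely on that theorem.

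Theorem~\ref{thm-vickrey} belongs to the literature on ties and non-existence. \citet{J2009} shows that a second-price auction may have no equilibrium in undominated strategies when bidders hold private information on two dimensions. \citet{LS2023} obtain non-existence in a first-price auction with an uncertain number of bidders. \citet{JSSZ2002} restore existence by making tie-breaking endogenous. In our example the number of bidders is known, and signals are one-dimensional, atomless and independent.

Section~\ref{sec-model} sets out the model, and Section~\ref{sec-results} states the two theorems. Section~\ref{sec-app} applies the first of them to familiar formats, and Section~\ref{sec-conclusion} concludes. The proofs are in the appendix.

\section{Auction Games}\label{sec-model}

An auction game consists of a format and an environment. We begin with formats.

\begin{itemize}
\item There are $m\ge1$ identical units and $n\ge m+2$ bidders. Each bidder wants at most one unit.
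\item The action set is $A=\{Q\}\cup[0,\infty)$. The isolated point $Q<0$ means quitting, and the other actions are called bids.
\item The $m$ highest bids win, or all bids if there are fewer than $m$. Ties are broken by a uniformly random ordering of the bidders. Let $P_i(b)$ be the probability that bidder $i$ wins at $b\in A^n$.
\item A bidder who quits receives $0$. At the signal profile $t$, a bidder who bids $b_i$ receives
\[
\bigl(v_i(t)-C(b_i,b_{-i})\bigr)P_i(b)-\Phi(b_i).
\]
Here $v_i$ is her value, $C\colon[0,\infty)\times A^{n-1}\to[0,\infty)$ is the \emph{price}, and $\Phi\colon[0,\infty)\to[0,\infty)$ is the \emph{fee}.
\end{itemize}

Three functions of a single bid $b$ will be used throughout:
\begin{align*}
\gamma(b)&=C(b,Q,\dots,Q)+\Phi(b),\\
p(b)&=C(b,\underbrace{b,\dots,b}_{m},Q,\dots,Q),\\
\bar c(b)&=C(b,b,\dots,b)+\Phi(b).
\end{align*}
Thus $\gamma$ is the payment of an unopposed bidder, $p$ is the price when $m+1$ bidders tie, and $\bar c$ is the payment of a winner when all bidders tie.

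\begin{defn}\label{def-standard}
The auction is \emph{standard} if the following conditions hold.
\begin{enumerate}[(1)]
\item $C$ and $\Phi$ are continuous and nondecreasing in every argument, and $C$ is symmetric in the actions of the rivals.
\item $C(b,y)$ is unchanged when the entries of $y$ above $b$ are lowered to $b$.
\item $\bar c$ is strictly increasing.
\item Either $p$ is bounded, or $C(b,b,\dots,b)\le\kappa(1+p(b))$ for some $\kappa$ and all $b$.
\end{enumerate}
A standard auction is a \emph{first-price auction} if $m=1$, $\Phi\equiv0$, $C(b,y)=\gamma(b)$ for all $b$ and $y$, and $\gamma$ is unbounded.
\end{defn}

Condition (2) is no restriction when $m=1$, because a winner then faces no higher bid. Together with (1), it implies that a bid $b$ never costs more than $\bar c(b)$. Condition (4) is a growth condition. It holds for all linear rules and for all single-unit rules that depend only on the two highest bids. In a first-price auction, relabelling each bid $b$ as $\gamma(b)$ gives the textbook format with reserve price $\gamma(0)$.

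\begin{defn}\label{def-env}
An \emph{affiliated environment} consists of the following Borel functions on the set $[0,1]^n$ of signal profiles.
\begin{enumerate}[(1)]
\item A density $f$, bounded and bounded away from zero, with $f(t\vee t')f(t\wedge t')\ge f(t)f(t')$ for all $t,t'$.
\item Bounded values $v_1,\dots,v_n$, where $v_i$ is strictly increasing in $t_i$ and nondecreasing in $t_{-i}$.
\end{enumerate}
\end{defn}

Values may be negative. Adding one constant to all values and to $C$ leaves the game unchanged, so a negative value can be read as a value below the seller's reserve price.

A strategy assigns a probability measure on $A$ to each type, measurably. Write $V_i(b,t_i;g_{-i})$ for the interim payoff of type $t_i$ from action $b$ against $g_{-i}$. A profile is an \emph{equilibrium} if almost every type plays best responses with probability one. It is \emph{monotone} if every strategy is pure and nondecreasing.

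\section{Main Results}\label{sec-results}

\subsection{Admissibility and perfection}

We use the refinements of \citet{HSX2025}, which adapt those of \citet{SS1995} to Bayesian games.

\begin{defn}
\begin{enumerate}[(1)]
\item An action is \emph{dominated} at $t_i$ if some mixed action gives $t_i$ a weakly higher interim payoff against every $g_{-i}$, and a strictly higher one against some $g_{-i}$. A profile is \emph{limit admissible} if almost every type plays, with probability one, in the closure of its set of undominated actions.
\item A profile is \emph{completely mixed} if every type gives positive probability to every nonempty open subset of $A$. A pure profile $g$ is \emph{perfect} if there are completely mixed profiles $g^\nu$ such that, for each $i$ and almost every $t_i$, the measures $g_i^\nu(t_i)$ converge weakly to the point mass at $g_i(t_i)$, and the distance from $g_i(t_i)$ to the set of best responses to $g^\nu_{-i}$ tends to zero.
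\end{enumerate}
\end{defn}

A profile in undominated strategies is limit admissible. Our negative results therefore apply to such profiles as well.

\subsection{A characterization of the first-price auction}

\begin{thm}\label{thm-main}
A standard auction with $n\ge m+2$ bidders has a limit admissible monotone equilibrium in every affiliated environment if and only if it is a first-price auction.

If it is not a first-price auction, then some affiliated environment has no monotone equilibrium that is limit admissible or perfect. If in addition $\gamma$ is unbounded, then this environment has no monotone equilibrium.
\end{thm}

\begin{rmk}
Apart from a degenerate case with bounded payments, all the counterexamples have the same shape. Bidder 1 has two groups of types, $L<H$, with almost the same values but different beliefs. The types in $L$ want to submit bids that lose money for the types in $H$. The work lies in controlling the other bidders in every relevant equilibrium of an arbitrary format.

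The most delicate formats are those close to the first-price auction. The effect of beliefs on the price may then be tiny, so the rivals' bids must be known almost exactly. We let each rival be interested with a small probability $\delta$, in which case her value is $K/\delta$. An interested rival is nearly always unopposed, so she pays about $\gamma(b)$ however the price depends on other bids. Outbidding any given competitor is worth about $K$ to her. As $\delta\to0$, the rivals therefore play an all-pay contest whose unique equilibrium depends on the format only through $\gamma$. The rare types $L$ and $H$ expect real competition, and they alone feel the dependence of the price on other bids.
\end{rmk}

\begin{rmk}
Condition (3) of Definition~\ref{def-standard} is used only for sufficiency, and condition (4) only in Case~5 of the proof of necessity. The counterexamples use types with negative values. Some also use interdependent values, which is unavoidable, since truthful bidding is monotone and undominated in a second-price auction with private values. The theorem says nothing about $n=m+1$ bidders. Nor does it cover the war of attrition, which is not a standard auction in our sense.
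\end{rmk}

\subsection{A second-price auction with no admissible equilibrium}

In the second-price auction, $m=1$, there is no fee, and the winner pays the highest rival bid, or $0$ if there is none.

\begin{thm}\label{thm-vickrey}
Let four bidders have independent signals, uniform on $[0,1]$, and values
\[
v_1=8t_1+2t_2+2t_3,\qquad v_2=8t_2+2t_3,\qquad v_3=8+t_3,\qquad v_4=8+2t_4.
\]
The second-price auction with uniform tie-breaking has no limit admissible equilibrium, pure or mixed, and no perfect equilibrium.
\end{thm}

Bidders 3 and 4 bid truthfully. For bidders 1 and 2, narrowly beating bidder 3 is good news about the object, while narrowly beating bidder 4 is not. Bidder 3 never bids above $9$, so a range of types of bidder 2 pool at $9$. Bidder 1 gains from beating this pool, and some of her types want to do so by the smallest possible margin. They have no best response.

The game does have monotone equilibria in dominated strategies, such as the one in which bidder 4 bids $12$ and the others quit. By Theorem~\ref{thm-main}, the first-price auction has a limit admissible monotone equilibrium in the same environment.

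\section{Applications to Familiar Formats}\label{sec-app}

\paragraph{Linear single-unit auctions.}
Let $m=1$, and let $b_{(k)}$ be the $k$th highest bid, or $0$ if there are fewer than $k$ bids. Suppose that the winner pays $r+\sum_{k=1}^n\lambda_kb_{(k)}$ and that the fee is $\phi_0+\phi_1b_i$. All coefficients are nonnegative, and $\phi_1+\sum_k\lambda_k>0$. Such an auction is standard, so Theorem~\ref{thm-main} gives the following.

\begin{coro}
For $n\ge3$, a linear auction has a limit admissible monotone equilibrium in every affiliated environment if and only if $\phi_0=\phi_1=\lambda_2=\dots=\lambda_n=0$. If $\lambda_1+\phi_1>0$, the same condition is necessary and sufficient for every affiliated environment to have a monotone equilibrium.
\end{coro}

The theorem of Reny and Zamir thus fails after an arbitrarily small entry fee, or an arbitrarily small weight on any losing bid.

\paragraph{All-pay auctions.}
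For the all-pay auction, the counterexample needs neither interdependence nor negative values.

\begin{coro}\label{coro-allpay}
Let $m=1$, $n\ge3$, $C\equiv0$ and $\Phi(b)=b$. Some affiliated environment with continuous private values $v_i(t_i)$ satisfying $v_i(0)=0$ has no monotone equilibrium. This remains true if bids are capped at a sufficiently high level.
\end{coro}

This agrees with the all-pay literature cited above. The capped game meets the hypotheses of \citet[Theorem~3 and Corollary~4]{HSX2025}, so those statements do not hold for all affiliated priors. Their proof passes from ex post to interim increasing differences by taking expectations. That step is valid for independent types, but under affiliation the conditional distribution also moves with the bidder's type.

\paragraph{Multi-unit auctions.}
The pay-as-bid auction is standard. So are the uniform-price auctions at the $m$th and at the $(m+1)$st highest bid.

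\begin{coro}
Let $m\ge2$ units be sold to $n\ge m+2$ bidders with unit demand. The pay-as-bid auction has no monotone equilibrium in some affiliated environment. Each of the two uniform-price auctions has no limit admissible or perfect monotone equilibrium in some affiliated environment.
\end{coro}

\section{Conclusion}\label{sec-conclusion}

The existence theorem of Reny and Zamir relies on three features of the first-price auction: one unit is sold, losers pay nothing, and the winner's payment depends only on her own bid. Among standard auctions with at least two more bidders than units, each feature is necessary for a limit admissible monotone equilibrium to exist in all affiliated environments. An existence theorem for any other such format must therefore restrict the environment, for example through symmetry or limits on correlation or interdependence. For the second-price auction with a continuum of bids, even independent signals do not suffice.

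\appendix
\section{Appendix}

Appendix~\ref{app-prelim} collects the tools. Appendices~\ref{app-nec} and~\ref{app-suf} prove Theorem~\ref{thm-main}, and Appendix~\ref{app-rest} proves Theorem~\ref{thm-vickrey} and Corollary~\ref{coro-allpay}.

\subsection{Preliminaries}\label{app-prelim}

Let $\bar v_i(t_i)=v_i(t_i,1,\dots,1)$ be the highest value that type $t_i$ can have. Call the type \emph{absent} if $\bar v_i(t_i)<0$.

\begin{lem}\label{lem-over}
Let $g$ be limit admissible or perfect. Then almost every absent type quits. For $w\ge p(0)$, almost every type with $\bar v_i(t_i)\le w$ plays in the set $\{Q\}\cup\{b\ge0:p(b)\le w\}$.
\end{lem}

\begin{proof}
Both prescribed sets are closed. It suffices to find, for each action outside the relevant set, another action that is never worse and is strictly better on a nonempty open set of rival actions. The first action is then dominated, and it is not a best response to any completely mixed profile.

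For an absent type, quitting is never worse than a bid, and it is strictly better when all rivals quit.

Now let $\bar v_i(t_i)\le w<p(b)$, and choose $b^*<b$ with $p(b^*)=w$. Lowering $b$ to $b^*$ weakly lowers the price, the fee and the winning probability. If it changes the winning probability against $y$, then at least $m$ rivals bid $b^*$ or more. In that case $C(b^*,y)\ge p(b^*)=w$, so winning has nonpositive surplus. Hence $b^*$ is never worse than $b$. Choose $b'\in(b^*,b)$ with $p(b')>w$. When $m$ rivals bid in $(b',b)$ and the rest quit, $b$ wins at a price above $w$ and $b^*$ loses, so $b^*$ is strictly better.
\end{proof}

Call a monotone equilibrium \emph{eligible} if it is limit admissible, or it is perfect, or $\gamma$ is unbounded. For necessity we must find an environment with no eligible equilibrium.

\begin{lem}\label{lem-bound}
Consider environments in which each bidder is absent with positive probability.
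\begin{enumerate}[(1)]
\item In every equilibrium, almost every absent type quits. Hence every bid wins with positive probability.
\item If $p+\Phi$ is unbounded, there is a function $B\colon(0,\infty)\to(0,\infty)$, depending only on the auction, such that in every eligible equilibrium almost every type with $\bar v_i(t_i)\le w$ plays strictly below $B(w)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Otherwise, with positive probability all bidders are absent and one of them wins. A positive measure of absent types would then have negative payoffs.

(2) If $\gamma$ is unbounded, choose $B(w)$ with $\gamma(B(w))>2w$. For $b\ge B(w)$, either the fee exceeds $w$ or the price always does. By (1), $b$ gives a negative payoff. If $\gamma$ is bounded, then so is $\Phi$, and $p$ is unbounded. Choose $B(w)$ with $p(B(w))>\max\{w,p(0)\}$ and apply Lemma~\ref{lem-over}.
\end{proof}

We often use the following inequality. Consider a type with a private value $v>0$ whose optimal action loses with probability $\ell^*$, where quitting counts as losing. Suppose that a bid $x$ would lose with probability $\ell(x)$ and cost $e(x)\le\bar c(x)$ in expectation. Payments are nonnegative, so $v(1-\ell^*)\ge v(1-\ell(x))-e(x)$, that is,
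\begin{equation}\label{eq-key}
\ell^*\le\ell(x)+e(x)/v.
\end{equation}

\paragraph{Cell environments.}
Divide each signal space into finitely many consecutive intervals, called cells. Given the profile of cells, signals are independent and uniform on their cells. Bidder 1 has three cells $O<L<H$, each with positive probability. Given her cell $s$, the cells of the other bidders are independent, with strictly positive laws $\pi_j(\cdot\mid s)$. We require $\pi_j(\cdot\mid s')/\pi_j(\cdot\mid s)$ to be nondecreasing whenever $s<s'$. The density is then a product of log-supermodular functions, so it is affiliated.

Values are $v_i(t)=w_i+\delta t_i$, where $\delta\in(0,\frac12]$ and the \emph{level} $w_i$ is a nondecreasing function of the profile of cells. For $j\ne1$, the level $w_j$ depends only on the cell of bidder $j$. The lowest cell of every bidder has level $-2$, so its types are absent. A bidder outside this cell is \emph{present}. A bidder not mentioned in a construction has only the absent cell. The cells $L$ and $H$ always have the same level.

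The next lemma says that a weaker rival with a high value forces stronger bidders to bid high.

\begin{lem}\label{lem-push}
Let $p+\Phi$ be unbounded, and fix $x\ge0$ and $\eta,\rho\in(0,1)$. Consider an eligible equilibrium of a cell environment. Let $D_0,\dots,D_m$ be cells of distinct bidders $j_0,\dots,j_m$, with private values and positive levels. Let $G$ be the event that each $j_r$ is in $D_r$. Let $N$ be the event that some bidder bids $x$ or more from a cell other than $D_0,\dots,D_m$. Suppose that
\begin{enumerate}[(1)]
\item every type in these cells assigns probability at least $\rho$ to $G$ and at most $\eta\rho$ to $N$;
\item the level $\omega$ of $D_0$ is at least $\bar c(x)/(\eta\rho)$;
\item the levels of $D_1,\dots,D_m$ are at least $\bar c(x')/(\eta\rho)$, where $x'=\max\{x,B(\omega+1)\}$.
\end{enumerate}
Then, given that $j_1,\dots,j_m$ are in their cells, they all bid $x$ or more with probability at least $1-(2m+2)\eta$.
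\end{lem}

\begin{proof}
Call this probability $\alpha$. It is unaffected by conditioning on the cells of other bidders.

Let $r\ge1$. Outside $N$, a type in $D_r$ who bids $x'$ is matched or beaten by at most $m-1$ rivals, so she wins. By \eqref{eq-key}, she loses with probability at most $2\eta\rho$ in equilibrium. Hence $\bP(j_r\text{ loses}\mid G)\le2\eta$. One of the $m+1$ bidders must lose, so $\bP(j_0\text{ loses}\mid G)\ge1-2m\eta$.

Let $\rho_0=\bP(G\mid D_0)\ge\rho$. Outside $N$, a type in $D_0$ who bids $x$ loses only if $G$ occurs and $j_1,\dots,j_m$ all bid $x$ or more. Averaging \eqref{eq-key} over $D_0$ gives $\rho_0(1-2m\eta)\le\rho_0\alpha+2\eta\rho$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}: necessity}\label{app-nec}

Fix a standard auction that is not a first-price auction. Case~1 treats bounded $p+\Phi$. In Cases~2--5, which exhaust the other possibilities, $p+\Phi$ is unbounded. In each case we construct an environment, suppose that it has an eligible equilibrium, and reach a contradiction.

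\subsubsection*{Case 1: $p+\Phi$ is bounded}

Let $p+\Phi\le\Gamma$. Then $\gamma$ is bounded too, so an eligible equilibrium is limit admissible or perfect. Take independent uniform signals. Let $v_i=\omega+t_i$ for $i\le m+1$, and $v_i=-2+t_i$ otherwise. By Lemma~\ref{lem-over}, only the first $m+1$ bidders bid. By bidding high, each of them wins with probability close to one and pays at most $\Gamma$. Each therefore earns at least $\omega-\Gamma$. Their total payoff is at most $m(\omega+1)$. This is impossible for $\omega>m+(m+1)\Gamma$.

\subsubsection*{Case 2: $m\ge2$}

Choose $M$ with $2^{-(m+1)}M>1+\bar c(0)$, and then $\eta>0$ with $(M+1)(3m+1)\eta<\frac18$. Let $\delta=\frac12$, and make $O,L,H$ equally likely. Bidders $2,\dots,m+2$ each have one present cell. It has probability $\frac12$, except that given $H$ each of the bidders $3,\dots,m+1$ is present with probability $1-\eta$. In $L$ and $H$, bidder 1's level is $M$ if bidder 2 is present and $-1$ otherwise.

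Put $x=B(M+1)$, so that bidder 1 plays below $x$. Apply Lemma~\ref{lem-push} with $\rho=2^{-m}$, with $D_0$ the present cell of bidder $m+2$, and with $D_1,\dots,D_m$ the present cells of bidders $2,\dots,m+1$. Give these cells the levels that the lemma requires. The event $N$ is null by Lemma~\ref{lem-bound}.

Since $m\ge2$, a type in $L$ who bids $0$ wins when bidder 2 is the only rival present. By the choice of $M$, this bid is profitable. So almost every type in $L$ bids, and by monotonicity every type in $H$ bids.

A type in $H$ with a bid below $x$ wins in the presence of bidder 2 with probability at most $(m-1)\eta+(2m+2)\eta=(3m+1)\eta$. With probability $\frac14$, bidders 2 and $m+2$ are both absent. She then wins a unit worth at most $-\frac12$. Her payoff is at most $(M+1)(3m+1)\eta-\frac18<0$, a contradiction.

\subsubsection*{Case 3: $m=1$ and $\Phi(b_0)>0$ for some $b_0$}

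Let $\delta=\frac12$. All values are private.
\begin{itemize}
\item The cells $O,L,H$ have probabilities $0.495$, $0.495$ and $0.01$. The level of $L$ and $H$ is $\omega_2$.
\item Independently, bidder 2 is absent with probability $0.49$, has level $\omega_1$ with probability $0.5$, and has level $\omega_3$ with probability $0.01$.
\item Bidder 3 has one present cell, of level $\omega_4$. Its probability is $0.01$ given $O$ or $L$, and $1-\eta$ given $H$.
\end{itemize}
We choose $\omega_1,\omega_2,\eta,\omega_3,\omega_4$ in this order, with $0<\omega_1<\dots<\omega_4$ and $\eta<\frac12$.

First apply Lemma~\ref{lem-push} with $D_0$ the middle cell of bidder 2, $D_1=L$, $x=b_0$, $\rho=0.4$, and $\frac18$ in place of $\eta$. Types in these cells assign probability at most $0.02$ to $N$, whatever $\eta$, $\omega_3$ and $\omega_4$ are, and the lemma allows $0.05$. For suitable $\omega_1$ and $\omega_2$, at least half of the types in $L$ therefore bid $b_0$ or more. By monotonicity, so does every type in $H$.

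Next choose $\eta$ with $5\eta(\omega_2+1)<\Phi(b_0)$. Apply Lemma~\ref{lem-push} with $D_0$ and $D_1$ the top cells of bidders 2 and 3, $x=B(\omega_2+1)$ and $\rho=0.01$. Now $N$ is null. For suitable $\omega_3$ and $\omega_4$, a present bidder 3 bids $x$ or more with probability at least $1-4\eta$.

Almost every type in $H$ bids in $[b_0,x)$, and so wins with probability at most $5\eta$. Her payoff is at most $5\eta(\omega_2+1)-\Phi(b_0)<0$, a contradiction.

\subsubsection*{Case 4: $m=1$, $\Phi\equiv0$ and $\gamma$ is unbounded}

Since the auction is not a first-price auction, $\gamma(b')<\bar c(b')$ for some $b'$. The function $\gamma$ takes every value in $(\gamma(b'),\bar c(b'))$, and it takes all but countably many of them exactly once. Let $\gamma(\beta)$ be a value taken exactly once. Then $\beta>b'$, and
\begin{equation}\label{eq-beta}
\gamma(\beta)<\bar c(\beta),\qquad \gamma(b)<\gamma(\beta)<\gamma(b'')\quad\text{whenever }b<\beta<b''.
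\end{equation}
Put $k=n-1\ge2$ and
\[
K=\frac{\gamma(\beta)-\gamma(0)}{k-1},\qquad F(b)=\min\Bigl\{1,\frac{\gamma(b)-\gamma(0)}{\gamma(\beta)-\gamma(0)}\Bigr\}.
\]
Then $F$ is an atomless distribution function on $[0,\beta]$, and $\beta$ is in its support.

Each rival $j\ne1$ has level $K/\delta$ when present. She is present with probability $\delta$ given $O$, and with probability $\frac12$ given $L$ or $H$. The one exception is that bidder 3 is present with probability $\frac34$ given $H$. The present types of bidder 2 form two cells, and the upper one carries a fixed share $\theta$ of their probability. Let $Z$ be the indicator that bidder 2 is in this upper cell. In $L$ and $H$, bidder 1's level is $MZ-1$. We give $L$ and $H$ so little prior probability that every type of every rival assigns them at most $\delta^2$ in total.

The constants $\theta\in(0,1)$ and $M>0$ are chosen in Step~2 and do not depend on $\delta$. Suppose that eligible equilibria exist along a sequence $\delta\to0$.

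\medskip
\noindent\textbf{Step 1.} \emph{The action $X_j$ of a present rival $j$ converges in distribution to $F$.}

In this step, $j$ and $l$ range over the $k$ rivals. Let $G_l(b)=\bP(X_l<b)+\frac12\bP(X_l=b)$. A present type of $j$, with value $v$, minimizes $v\ell(b)+e(b)$. Uniformly over her type and over bids $b$,
\begin{gather*}
\ell(b)=\delta\sum_{l\ne j}\bigl(1-G_l(b)\bigr)+O(\delta^2),\\
(1-O(\delta))\,\gamma(b)\le e(b)\le\gamma(b)+O(\delta)\,\bar c(b).
\end{gather*}
At $b=0$ the objective is at most $(k-1)K+\gamma(0)+O(\delta)=\gamma(\beta)+O(\delta)$, while quitting gives $v\ge K/\delta$. For small $\delta$, her optimal action is therefore a bid with $\gamma(b)\le\gamma(\beta)+O(\delta)$. By \eqref{eq-beta}, it lies in $[0,\beta+1]$. On this interval, it maximizes up to $O(\delta)$ the function
\[
u_j(b)=\sum_{l\ne j}G_l(b)-\frac{\gamma(b)-\gamma(0)}{K}.
\]
This is the payoff in an all-pay contest with equally spaced prizes, of the kind studied by \citet{BK1998}. We need convergence of approximate equilibria, which we prove directly.

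Take any subsequence along which the law of each $X_j$ converges, to $F_j$ say, and $\bE u_j(X_j)$ converges, to $U_j$ say. By \eqref{eq-beta}, each $F_j$ is supported on $[0,\beta]$. Since $\bE G_l(X_j)+\bE G_j(X_l)=1$,
\begin{equation}\label{eq-sum}
\sum_jU_j=\frac{k(k-1)}2-(k-1)\sum_j\int F\,dF_j.
\end{equation}
Approximate optimality gives, at all common continuity points $b\in[0,\beta]$ of the $F_l$,
\begin{equation}\label{eq-dev}
\sum_{l\ne j}F_l(b)-(k-1)F(b)\le U_j.
\end{equation}
Integrate \eqref{eq-dev} with respect to $F$ and sum over $j$. Because $F$ is atomless, $\int F_l\,dF=1-\int F\,dF_l$ and $\int F\,dF=\frac12$. The left-hand sides therefore add up to exactly the right-hand side of \eqref{eq-sum}. Hence \eqref{eq-dev} is an equality for $F$-almost every $b$.

Letting $F(b)\downarrow0$ along such points gives $U_j\ge0$, and letting $F(b)\uparrow1$ gives $U_j\le0$. Thus $\sum_{l\ne j}F_l=(k-1)F$ for every $j$, $F$-almost everywhere. Solving this linear system gives $F_l=F$, $F$-almost everywhere. Since $F$ is continuous and $F_l$ is a distribution function, $F_l=F$ everywhere. This proves the claim.

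\medskip
\noindent\textbf{Step 2.} \emph{The choice of $\theta$ and $M$.}

Let $\tau_j$ be the quantile of rival $j$'s signal among her present types. Put $Y_j=F^{-1}(\tau_j)$ if she is present, and $Y_j=Q$ otherwise. Strategies are monotone, so Step~1 implies that her action converges to $Y_j$ for almost every $\tau_j$. For $s\in\{L,H\}$ and $b\ge0$, define
\[
R_s(b)=\bE\bigl[C(b,Y)\mid s,\ \max Y\le b\bigr].
\]
These functions are continuous, and they do not depend on $\theta$, $M$ or $\delta$.

We claim that $R_H(\beta)>R_L(\beta)$. The difference is one quarter of the expected increase in $C(\beta,Y)$ when bidder 3 changes from absent to present. This increase is never negative. By \eqref{eq-beta}, there is $r\in\{0,\dots,n-2\}$ such that $C(\beta,\cdot)$ is strictly larger when $r+1$ rivals bid $\beta$ than when $r$ do, the rest quitting. With positive probability, exactly $r$ rivals other than bidder 3 are present, and they and bidder 3 bid close to $\beta$. The claim follows by continuity.

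Choose $b_1<\beta$ and $\Delta>0$ such that $F(b_1)>0$ and $R_H-R_L\ge\Delta$ on $[b_1,\beta]$. Put $\theta=1-F(b_1)$ and
\[
h(b)=\bP(Z=1\mid s,\ \max Y\le b).
\]
By conditional independence, $h$ is the same for $s=L$ and $s=H$. It is continuous, and $h(b)>0$ implies $b>b_1$. Define
\[
M_s=\inf\Bigl\{\frac{1+R_s(b)}{h(b)}:h(b)>0\Bigr\}.
\]
On $[\beta,\infty)$, $h$ is a positive constant and $R_s$ is nondecreasing. The infimum may therefore be restricted to $b\le\beta$. As $h\le1$, we get $M_H\ge M_L+\Delta$. Choose $M\in(M_L,M_H)$.

\medskip
\noindent\textbf{Step 3.} \emph{The contradiction.}

Consider the continuous functions
\[
W_s(b)=\bP(\max Y\le b\mid s)\,\bigl(Mh(b)-1-R_s(b)\bigr).
\]
The first factor is always positive. So $W_L(b)>0$ for some $b$, and $W_H(b)<0$ for all $b\ge0$.

If $b^\delta\to b$, the payoff of any type in $s$ from the bid $b^\delta$ tends to $W_s(b)$. This follows from bounded convergence, because almost surely no $Y_j$ equals $b$. Payoffs thus converge to $W_s$ uniformly over types in $s$ and over compact sets of bids. For small $\delta$, every type in $L$ has a profitable bid, while every type in $H$ loses money on all of $[0,B(M+1)]$. Almost every type in $L$ then bids and almost every type in $H$ quits, contradicting monotonicity.

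\subsubsection*{Case 5: $m=1$, $\Phi\equiv0$, $\gamma$ is bounded and $p$ is unbounded}

Let $S=\delta^{-2}$ and $q=10^{-5}$. Asymptotic notation refers to $\delta\to0$.
\begin{itemize}
\item Given $O$, bidder 2 is \emph{weak} (level $10S$) with probability $\delta$, \emph{strong} (level $1000S$) with probability $\delta^2$, and absent otherwise. Given $L$ or $H$, her cell follows this law with probability $1-q$, and she is strong with the remaining probability $q$.
\item Bidder 3 has level $100S$ when present. She is present with probability $\delta$ given $O$ or $L$, and with probability $\frac12$ given $H$.
\item In $L$ and $H$, bidder 1's level is $2000S$ if bidder 2 is strong and $-1$ otherwise. Every type of every rival assigns total probability at most $\delta^2$ to $L$ and $H$.
\end{itemize}

For $a\in\{1,11,101,1001\}$, choose $x_a$ with $p(x_a)=aS$. By Lemma~\ref{lem-over}, weak types play below $x_{11}$, bidder 3 plays below $x_{101}$, and strong types play below $x_{1001}$. The price at the bid $x_a$ is $O(1)$ against no rival and at most $aS$ against one rival. By condition (4) of Definition~\ref{def-standard}, it is $O(S)$ in every event. Since $\delta S\to\infty$, the expected payment of bidder 2 or 3 satisfies
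\[
e(x_a)\le(a+o(1))\,\delta S.
\]
Let $X_3$ be the action of bidder 3 when present. We apply \eqref{eq-key} three times.
\begin{enumerate}[(i)]
\item For bidder 3, $\ell(x_{11})=O(\delta^2)$, so $\ell^*\le(0.11+o(1))\delta$. When she meets a weak type and bidder 1 is in $O$, she therefore wins with probability at least $0.89-o(1)$. The average of $\ell^*$ over weak types is thus at least $(0.89-o(1))\delta$.
\item For a weak type, $\ell(x_1)\le\delta\,\bP(X_3\ge x_1)+o(\delta)$ and $e(x_1)/v\le(0.1+o(1))\delta$. With (i), this gives $\bP(X_3\ge x_1)\ge0.79-o(1)$.
\item For a strong type, $\ell(x_{101})=O(\delta^2)$, so $\ell^*\le(0.101+o(1))\delta$. The action $y$ of almost every strong type therefore satisfies $\bP(X_3>y)\le0.101+o(1)$.
\end{enumerate}

A type in $L$ who bids $x_{1001}$ always wins and earns at least $(999q-o(1))S>0$. Her value is negative unless bidder 2 is strong. Her optimal bid must therefore win against strong types with positive probability. By monotonicity, the bid $b$ of any type in $H$ is at least as high as some action $y$ satisfying (iii). With (ii), this gives $\bP(x_1\le X_3\le b)\ge0.6$ for small $\delta$.

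Suppose that bidder 2 is absent, bidder 3 is present, and $x_1\le X_3\le b$. The type in $H$ then wins with probability at least $\frac12$, at a price of at least $p(x_1)=S$. For small $\delta$, her expected payment is thus at least $0.9\cdot0.5\cdot0.6\cdot0.5\,S>0.1S$. The expected value she receives is at most $(q+\delta^2)(2000S+1)<0.03S$. Her payoff is negative, a contradiction.

\medskip
This completes the proof of necessity and of the second paragraph of the theorem.\qed

\subsection{Proof of Theorem~\ref{thm-main}: sufficiency}\label{app-suf}

Relabel bids by their prices, so that they range over $[r,\infty)$ with $r=\gamma(0)$. We use three published results. In the last two, $\Omega\subseteq[0,1]^{n-1}$ is a product of intervals with positive measure.
\begin{enumerate}[(F1)]
\item The first-price auction has a monotone equilibrium in every affiliated environment \citep{RZ2004}.
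\item Given $t_i$ and $t_{-i}\in\Omega$, a bounded nondecreasing function and a bounded nonincreasing function of $t_{-i}$ have nonpositive covariance \citep[Theorem~23]{MW1982}.
\item If $\varphi$ is bounded and nondecreasing, then $\bE[\varphi(t_{-i})\mid t_i,\Omega]$ is nondecreasing in $t_i$ \citep[Theorem~5]{MW1982}.
\end{enumerate}

For a monotone profile $g$, let $\Omega(x;g)=\{t_{-i}:g_j(t_j)\le x\text{ for all }j\ne i\}$. The winning probability $P_i$ of a bid $b\le x$ is nonincreasing in $t_{-i}$ and vanishes outside this set. If the set has positive measure, (F2) gives
\begin{equation}\label{eq-mw}
V_i(b,t_i;g_{-i})\le\bE[P_i\mid t_i,\Omega(x;g)]\cdot\bE[(v_i-b)\mathbf 1_{\Omega(x;g)}\mid t_i].
\end{equation}

\noindent\textbf{Step 1.} \emph{The candidate.}

Let $|v_i|\le\bar w$ for all $i$. For $\nu\ge2$, subtract $\bar w+1$ from the values of all types below $1/\nu$. This gives an affiliated environment, which has a monotone equilibrium $g^\nu$ by (F1). By Lemma~\ref{lem-bound}(1), every bid wins with positive probability against $g^\nu$, so almost no type bids above $\bar w$. By Helly's selection theorem, a subsequence converges almost everywhere to a monotone profile $g$.

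Below we consider only types $t_i>0$ whose actions $g_i^\nu(t_i)$ are all optimal and converge to $g_i(t_i)$. These types have full measure, and their values are unperturbed for large $\nu$. Let $U^\nu\ge0$ be the equilibrium payoff of such a type, and let $P_i^\nu=P_i(g^\nu(t))$.

\medskip
\noindent\textbf{Step 2.} \emph{The profile $g$ is an equilibrium.} This step follows the limit argument of \citet{RZ2004}.

Let $J(x)=\bE[(v_i-x)\mathbf 1_{\Omega(x;g)}\mid t_i]$, which is right-continuous. If $x$ is not an atom of any rival's bid under $g$, then $V_i(x,t_i;g^\nu_{-i})\to J(x)$. Right-continuity and \eqref{eq-mw} now give, for every bid $x$,
\begin{equation}\label{eq-liminf}
\liminf_\nu U^\nu\ge\max\{0,J(x)\}\ge V_i(x,t_i;g_{-i}).
\end{equation}

Suppose that $g_i(t_i)=b$ is a bid, and let $x>b$ be a non-atom. Apply \eqref{eq-mw} to $g^\nu$ and the bid $g_i^\nu(t_i)$. The payoff is nonnegative and the first factor is positive, so the second factor is nonnegative. In the limit, $\bE[(v_i-b)\mathbf 1_{\Omega(x;g)}\mid t_i]\ge0$. Letting $x\downarrow b$ and $x\to\infty$ yields
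\begin{equation}\label{eq-ir}
J(b)\ge0,\qquad\bE[v_i\mid t_i]\ge b.
\end{equation}
Write $\Omega=\Omega(b;g)$, and suppose that it has positive measure. Outside $\Omega$ we have $P_i^\nu\to0$ almost everywhere. So (F2) gives $U^\nu\le\bE[P_i^\nu\mid t_i,\Omega]\,J(b)+o(1)$. If $J(b)>0$, then \eqref{eq-liminf} forces $\bE[P_i^\nu\mid t_i,\Omega]\to1$.

Now suppose that under $g$ two bidders $i$ and $j$ tie for the highest bid with positive probability. As signals have a density, there is a single bid $b$ such that the event $E$ of a tie between them at the highest bid $b$ has positive probability. On the interval of types of $i$ who bid $b$, the function $\bE[v_i\mid t_i,\Omega]-b$ is strictly increasing, by (F3) and Definition~\ref{def-env}. It is almost everywhere nonnegative by \eqref{eq-ir}. Hence $J(b)>0$ for almost all of these types, and $P_i^\nu\to1$ in probability on $E$. The same holds for $j$, contradicting $P_i^\nu+P_j^\nu\le1$.

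Ties for the highest bid therefore have probability zero. It follows that $U^\nu\to V_i(g_i(t_i),t_i;g_{-i})$ for almost every type. By \eqref{eq-liminf}, $g$ is an equilibrium.

\medskip
\noindent\textbf{Step 3.} \emph{The profile $g$ is limit admissible.}

An action is undominated if it is the unique best response to some profile. Fix $\hat b>\max\{\bar w,r\}$.

Suppose that $g_i(t_i)=Q$. Then $t_i$ quits in $g^\nu$ for large $\nu$, although the bid $r$ wins with positive probability. So $v_i(t_i,\cdot)\le r$ on a set of positive measure. Almost every quitting type lies below another type with this property. By monotonicity of values, it then has $v_i(t_i,\cdot)<r$ on a box $\prod_{j\ne i}I_j$ of positive measure. Let each rival $j$ quit on $I_j$ and bid $\hat b$ elsewhere. Every bid now gives a negative payoff, so $Q$ is undominated.

Suppose that $g_i(t_i)=b$ is a bid. Discard the type, if there is one, whose value equals $r$ almost everywhere. By \eqref{eq-ir}, $b$ is a limit of bids $x$ such that $v_i(t_i,\cdot)>x$ on a set of positive measure: take $x<b$ if $b>r$, and $x=r$ if $b=r$. It suffices to show that each such $x$ is undominated.

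Choose a box $\prod_{j\ne i}I_j$ of positive measure on which $v_i(t_i,\cdot)>x$, and let $w>x$ be the conditional mean of $v_i$ on it. Let each rival $j$ bid $\hat b$ outside $I_j$. If $x=r$, let all rivals quit on their intervals. If $x>r$, let all but one quit on their intervals, and let the remaining rival bid there according to the distribution function
\[
y\mapsto\frac{(y-r)(w-x)}{(x-r)(w-y)},\qquad y\in[r,x].
\]
In the latter case the payoff from a bid $y$ is proportional to $(w-x)(y-r)/(x-r)$ on $[r,x]$. In both cases it is proportional to $w-y$ on $[x,\hat b)$, and it is negative from $\hat b$ on. So $x$ is the unique best response.\qed

\subsection{Proofs of Theorem~\ref{thm-vickrey} and Corollary~\ref{coro-allpay}}\label{app-rest}

\begin{proof}[Proof of Theorem~\ref{thm-vickrey}]
Suppose that an equilibrium is limit admissible or perfect. For bidders 3 and 4, the truthful bid dominates every other action and is the only best response to a completely mixed profile. So they bid their values. For bidders 1 and 2, quitting and all bids up to $8$ are then equivalent and give payoff $0$. Describe their actions by $x_i=\max\{b_i-8,0\}$. By Lemma~\ref{lem-over}, almost surely
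\begin{equation}\label{eq-out}
x_1=0\ \text{ if }t_1<\tfrac12,\qquad x_2=0\ \text{ if }t_2<\tfrac34.
\end{equation}

For $i=1,2$, write $v_i=8+a_i+2t_3$. Then $a_2=8(t_2-1)$, and $a_1=\mu+2t_2-1$ with $\mu=8t_1-7$. We multiply all payoffs by $2$. Fix $a_i=a$, let bidder $i$ choose $x$, and let the other of the two choose $z$. Integrating over $t_3$ and $t_4$ gives the following payoffs.
\begin{itemize}
\item Let $0<x\le1$. The payoff is
\[
\psi(x,z,a)=ax^2+\tfrac13(x^3-z^3)
\]
if $z<x$, half of this if $z=x$, and $0$ if $z>x$. Indeed, bidders 3 and 4 are both beaten with probability $x^2/2$. The doubled expectation of $v_i-8$ on this event is $ax^2+x^3$, and that of the price less $8$ is $z^3+\int_z^x2y^2\,dy$.
\item Let $x>1$ and $z\le1$. The payoff is $\psi(1,z,a)+\int_1^{\min\{x,2\}}(a+1-y)\,dy$.
\item Let $x>1$, $z>1$ and $a\le0$. The payoff is at most $0$.
\end{itemize}

\noindent\textbf{Step 1.} \emph{Almost surely $x_2\le1$.} Since $a_2<0$ almost surely, any $x>1$ is weakly worse for bidder 2 than $x=1$, against every $z$. It is strictly worse against $z=0$, which has positive probability by \eqref{eq-out}.

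\medskip
\noindent\textbf{Step 2.} \emph{No $x\in(0,1)$ is a best response for bidder 1.} Suppose that one is. Let $\chi=\mathbf 1\{x_2<x\}+\frac12\mathbf 1\{x_2=x\}$. The payoff $\bE[\chi\,\psi(x,x_2,a_1)]$ is nonnegative, so
\begin{equation}\label{eq-chi}
\bE[\chi a_1]\ge-\tfrac x3\,\bE\chi.
\end{equation}
By \eqref{eq-out}, $\chi<1$ only if $t_2\ge\frac34$. Hence $\bE\chi>0$ and $\bE[\chi(2t_2-1)]\le\bE[2t_2-1]=0$. So \eqref{eq-chi} gives $\mu\ge-\frac13$. Whenever $\chi<1$, we therefore have $\psi(1,x_2,a_1)\ge a_1\ge\frac16$.

As her action decreases to $1$ from above, bidder 1's payoff tends to $\bE\psi(1,x_2,a_1)$. This exceeds her payoff at $x$ by
\[
\bE\Bigl[\chi\Bigl(a_1(1-x^2)+\frac{1-x^3}3\Bigr)\Bigr]+\bE\bigl[(1-\chi)\psi(1,x_2,a_1)\bigr]\ge\frac{1-x}3\,\bE\chi>0,
\]
where we used \eqref{eq-chi}. This is a contradiction.

\medskip
\noindent\textbf{Step 3.} \emph{Almost surely $x_2=\mathbf 1\{t_2>\frac{23}{24}\}$.} Let $\alpha_0=\bP(x_1=0)\ge\frac12$ and $\alpha_1=\bP(x_1=1)$. By Step~2, bidder 2's payoff is $\alpha_0x^2(a_2+\frac x3)$ for $x\in[0,1)$, and $\alpha_0(a_2+\frac13)+\frac12\alpha_1a_2$ at $x=1$. If $a_2<-\frac13$, her only best response is $x=0$. If $-\frac13<a_2<0$, her payoff on $[0,1)$ approaches $\alpha_0(a_2+\frac13)>0$ but stays below it. These types have a best response only if $\alpha_1=0$, and it is then $x=1$. Finally, $a_2>-\frac13$ means $t_2>\frac{23}{24}$.

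\medskip
\noindent\textbf{Step 4.} \emph{Types of bidder 1 with $-\frac14<\mu<0$ have no best response.} By Step~3, the payoff of such a type tends to $\mu+\frac{23}{72}>0$ as $x\downarrow1$. Every $x>1$ gives strictly less, because $\mu<0$. The action $x=1$ gives less by $\frac12\bE[a_1\mathbf 1\{t_2>\frac{23}{24}\}]>0$. The action $x=0$ gives $0$, and Step~2 excludes the remaining actions. These types have positive measure, which contradicts equilibrium.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro-allpay}]
Use the construction of Case~3 with $b_0=1$, and raise the level of every lowest cell from $-2$ to $0$. In an all-pay auction no optimal bid exceeds the value. So $B(w)=w+1$ has the property in Lemma~\ref{lem-bound}(2), and types in the lowest cells bid at most $\frac12<b_0$. This is all that the two applications of Lemma~\ref{lem-push} require of them.

To make values continuous, split a thin slice off the top of each cell that is followed by a jump in the level, and let the level rise linearly across the slice. If the slices are thin enough, adding them to the event $N$ preserves hypothesis (1) of Lemma~\ref{lem-push} in both applications. The contradiction in Case~3 is then unchanged. The argument uses only finitely many deviating bids, so it also applies under any cap above them.
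\end{proof}

\end{document}
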